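# Sharp oracle inequalities for the graphical horseshoe and the critical tempering level 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse precision matrices are used to describe networks whose true dependence structure is seldom exactly sparse. A Bayesian procedure should then fit as well as the best sparse matrix, up to the cost of estimating that matrix. Mai (2024) left open whether the tempered posterior with the fully specified horseshoe prior satisfies such a sharp oracle inequality. We answer this question in Kullback–Leibler loss, allowing the dimension $p$ to be much larger than the sample size $n$. When the oracle risk is below a small constant, the posterior mean satisfies an oracle inequality with leading constant one and minimax remainder for every tempering parameter $\alpha<1$. The posterior itself satisfies it, in expectation and with exponential tails, for $\alpha<1/2$. For every $\alpha\in(1/2,1]$, including ordinary Bayes, the posterior can exceed the remainder by a power of $n$. We also treat an unknown diagonal under misspecification of any size, and show that no estimator satisfies the corresponding inequality in Frobenius norm. The proofs rest on a new property of the horseshoe: it is almost invariant under contraction towards any sparse point.

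## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, and sparsity is the usual way to make this matrix estimable when $p>n$. In genomics, neuroscience and finance, however, a few strong interactions typically coexist with many weak ones. The natural benchmark is then the best sparse approximation to the truth. An oracle inequality bounds the risk by a multiple of the approximation error plus a remainder, and is called *sharp* when the multiple is one. If the approximation error dominates the remainder, only a sharp inequality controls the excess risk at the order of the remainder.

Bayesian theory for unstructured precision matrices has mostly assumed exact sparsity. Banerjee and Ghosal (2015) obtained Frobenius rates for priors with a point mass at zero. Li, Craig and Bhadra (2019) introduced the graphical horseshoe, based on the prior of Carvalho, Polson and Scott (2010). For a fixed global scale, contraction was proved by Zhang, Yao and Ghosh (2022) with a pseudo-likelihood, and by Sagar et al. (2024) with the full likelihood and $p=o(n)$.

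Mai (2024) considered the tempered posterior with a half-Cauchy global scale, allowing $p>n$ and a non-sparse truth. His oracle inequality, based on Alquier and Ridgway (2020), bounds the $\alpha$-Rényi risk by $\alpha/(1-\alpha)$ times the Kullback–Leibler approximation error, plus a remainder. Near the truth this amounts to a leading constant $1/(1-\alpha)$. He posed the sharp inequality as an open problem.

Existing methods do not settle it. Sharp inequalities for fractional posteriors are known over convex parameter sets (Bhattacharya, Pati and Yang, 2019), but sparse matrices do not form a convex set. For log-concave priors, the sharp bounds of Dalalyan, Grappin and Paris (2018) and Luu, Fadili and Chesneau (2017) contain a term proportional to the ambient dimension at a fixed temperature. Liu (2015) aggregates precision matrix estimators fitted on candidate graphs, which is a different procedure.

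The closest results concern exponential weights in Gaussian regression (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008; Dalalyan, 2022). They hold for any prior, but only for the posterior mean, in expectation, and for $\alpha\le1/2$. For general priors they fail in deviation (Dai, Rigollet and Zhang, 2012).

We show that the horseshoe goes beyond all three restrictions. Its posterior mean is sharp on the whole range $0<\alpha<1$. For $\alpha<1/2$, even a single posterior draw is sharp with high probability. The value $1/2$ cannot be raised, so tempering is necessary for this conclusion.

The proof uses the random global scale. If the parameter is contracted towards a sparse point and the global scale is contracted with it, the prior changes only by a polynomial factor per nonzero coordinate of that point. The posterior therefore behaves as if the model were star-shaped about every sparse matrix at once. Gaining curvature by comparison along a segment is familiar for minimizers (Audibert, 2007; Koltchinskii, Lounici and Tsybakov, 2011). Here the prior makes that comparison available for a posterior. We combine it with Gaussian integration by parts, as in Leung and Barron (2006), and with the Brascamp–Lieb inequality.

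Section 2 describes the model and the posterior. Section 3 gives the oracle inequalities, and Section 4 the counterexamples that delimit them. Section 5 concludes. The proofs are in Appendix A.

## 2 Problem and method

**Notations.** We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\preceq$ for the semidefinite order. The number of nonzero entries of $\Omega$ above the diagonal is $s(\Omega)$. Positive constants $c,C$ may change from line to line, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

### 2.1 Model

Let $n,p\ge2$. The rows $Y_1,\dots,Y_n$ of $Y$ are i.i.d. with law $P_{\Omega_0}=\mathcal N(0,\Sigma_0)$, where $\Omega_0=\Sigma_0^{-1}$ is an arbitrary positive definite matrix. The likelihood is

$$L(Y|\Omega)\propto\det(\Omega)^{n/2}\exp\{-\operatorname{tr}(Y\Omega Y^\top)/2\}.$$

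As in Mai (2024), the working model has unit diagonal:

$$\mathcal C=\{\Omega\succ0:\ \omega_{ii}=1\text{ for all }i\},\qquad \mathcal S(s)=\{\Omega\in\mathcal C:\ s(\Omega)\le s\}.$$

The truth need not be sparse and need not belong to $\mathcal C$. An unknown diagonal is treated in Section 3.3. The loss is the Kullback–Leibler divergence, which is half of Stein's loss:

$$K(\Omega)=\mathcal K(P_{\Omega_0},P_\Omega)=\tfrac12\{\operatorname{tr}(\Sigma_0\Omega)-\log\det(\Sigma_0\Omega)-p\}.$$

### 2.2 Method

The prior $\Pi_{HS}$ on the $N=p(p-1)/2$ entries above the diagonal is

$$\omega_{ij}\mid\lambda_{ij},\tau\sim\mathcal N(0,\lambda_{ij}^2\tau^2),\qquad\lambda_{ij}\sim{\rm Ca}_+(0,1),\qquad\tau\sim{\rm Ca}_+(0,1),$$

with independent half-Cauchy scales and conditionally independent entries. The tempered posterior and its mean are

$$\Pi_{n,\alpha}({\rm d}\Omega)\propto\mathbf 1_{\mathcal C}(\Omega)\,L(Y|\Omega)^\alpha\,\Pi_{HS}({\rm d}\Omega),\qquad\hat\Omega=\int\Omega\,\Pi_{n,\alpha}({\rm d}\Omega).$$

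The likelihood is bounded on $\mathcal C$, so both are well defined for all $\alpha>0$. Neither the scales nor the eigenvalues are truncated. Our remainder term is

$$r_n(\Omega)=\frac{(s(\Omega)+1)\log M}{n},\qquad M=n(p+\operatorname{tr}\Sigma_0).$$

## 3 Results

### 3.1 Sharp oracle inequality in expectation

We make one assumption, on the matrix $\Omega_*$ used for comparison.

**Assumption 1 (Small oracle risk).** $\Omega_*\in\mathcal C$ and $K(\Omega_*)+r_n(\Omega_*)\le c_\alpha$.

It holds for large $n$ whenever the oracle risk tends to zero, however slowly. It places no restriction on the ratio of $K(\Omega_*)$ to $r_n(\Omega_*)$.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, for all $n$, $p$, $\Omega_0$ and every $\Omega_*$ satisfying Assumption 1,*

$$\mathbb E\,K(\hat\Omega)\le K(\Omega_*)+C_\alpha\,r_n(\Omega_*).$$

*If $\alpha<1/2$, then also*

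$$\mathbb E\int K(\Omega)\,\Pi_{n,\alpha}({\rm d}\Omega)\le K(\Omega_*)+C_\alpha\,r_n(\Omega_*).$$

No eigenvalue bounds are assumed, and $\Sigma_0$ enters the remainder only through a logarithm. If $p\ge n$ and $\operatorname{tr}\Sigma_0\le p^2$, then $\log M\le4\log p$, which gives the following form.

**Corollary 3.1.** *Let $\alpha\in(0,1)$, $p\ge n$ and $\operatorname{tr}\Sigma_0\le p^2$. For every $s\ge1$ for which the right side is less than $c_\alpha$,*

$$\mathbb E\,\mathcal K(P_{\Omega_0},P_{\hat\Omega})\le\inf_{\Omega\in\mathcal S(s)}\mathcal K(P_{\Omega_0},P_\Omega)+C_\alpha\frac{s\log p}{n}.$$

**Remark 1.** This remainder is minimax already for $\Omega_0\in\mathcal S(s)$, by the standard packing argument. Let $p$ be large, $s\le p/4$ and $s\log p\le n$. Consider the matrices $I+\vartheta A$ with $\vartheta^2=c\log p/n$, where $A$ is the adjacency matrix of a matching of the first $s$ vertices into the remaining ones. A greedy choice gives $(\sqrt p/4)^s$ matchings that pairwise differ in at least $s/2$ edges. Their pairwise Kullback–Leibler and squared Hellinger distances are of order $s\vartheta^2$, so Fano's inequality gives the lower bound $cs\log p/n$. In particular, $\log p$ cannot be replaced by the factor $\log(p/s)$ stated in Mai (2024) when $s$ is close to $p$. We use no result from that paper.

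### 3.2 Concentration rates

The next theorem gives posterior concentration for the excess risk.

**Theorem 2.** *For every $\alpha\in(0,1/2)$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $\Omega_*$ satisfy Assumption 1, let $x>0$, and put $\rho_x=K(\Omega_*)+C_\alpha\{r_n(\Omega_*)+x/n\}$. Then*

$$\mathbb E\,\Pi_{n,\alpha}\{\Omega:K(\Omega)>\rho_x\}\le e^{-x}+e^{-c_\alpha n}$$

*and*

$$\mathbb P\Big[K(\hat\Omega)\le\int K(\Omega)\,\Pi_{n,\alpha}({\rm d}\Omega)\le\rho_x\Big]\ge1-e^{-x}-e^{-c_\alpha n}.$$

Thus averaging is not needed when $\alpha<1/2$: one posterior draw already competes with the sparse oracle.

### 3.3 Unknown diagonal and misspecification of any size

Following Li, Craig and Bhadra (2019), now give the diagonal a flat prior. Following Sagar et al. (2024), bound the spectrum, here only from above. For $\Lambda\ge2$, let $\Pi^\Lambda_{n,\alpha}$ be the tempered posterior for the prior $\Pi_{HS}\otimes{\rm Lebesgue}$ restricted to $\mathcal C_\Lambda=\{0\prec\Omega\preceq\Lambda I\}$.

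**Theorem 3.** *Put $b=\Lambda\|\Sigma_0\|_{\rm op}$ and let $0<\alpha\le\min\{1,(4b^2+2b)^{-1}\}$. With an absolute constant $C$,*

$$\mathbb E\int K(\Omega)\,\Pi^\Lambda_{n,\alpha}({\rm d}\Omega)\le\inf_{\Omega\in\mathcal C_\Lambda}\Big\{K(\Omega)+C\,\frac{p+(s(\Omega)+1)\log(\Lambda M)}{\alpha n}\Big\}.$$

There is no condition on $n$, $p$, the sparsity or the approximation error. The term $p/n$ pays for the diagonal. By convexity, the bound also holds for the posterior mean.

## 4 Counterexamples

The first result shows that neither $\alpha\le1/2$ nor a bound on the oracle risk can be dispensed with for the posterior.

**Theorem 4.** *Let $p=2n$. In each of the following cases there is $c>0$ such that, for all large $n$,*

$$\mathbb E\,\Pi_{n,\alpha}\{\Omega:K(\Omega)\le K(I)+n^{c-1}\}\le e^{-n^c}.$$

*(a) $\alpha\in(1/2,1]$, and $\Omega_0\in\mathcal C$ is a suitable sequence whose graph is a matching, with $\|\Omega_0-I\|_2\to0$.*

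*(b) $\alpha\in(0,1]$ and $\Omega_0=\operatorname{diag}(\alpha/12,1,\dots,1)$.*

In both cases $r_n(I)=O(\log n/n)$, whereas $\mathbb E\int K\,{\rm d}\Pi_{n,\alpha}\ge K(I)+n^{c-1}/2$ for large $n$. In (a), Assumption 1 eventually holds with $\Omega_*=I$, so the critical value is exactly $1/2$. In (b), $K(I)\le6/\alpha$, so the constant in Assumption 1 cannot be arbitrarily large in Theorem 2 or in the second part of Theorem 1.

Mai (2024) also states a non-sharp inequality in Frobenius norm. In that loss, sharpness is impossible for every procedure.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for $0<\rho\le1/2$ and $p\ge C_0(n+n^2\rho^4)$. For every estimator $\tilde\Omega$ there is $\Omega_0\in\mathcal C$ with $\|\Omega_0-I\|_2\le3\rho$ and*

$$\mathbb E\|\tilde\Omega-\Omega_0\|_2^2\ge\inf_{\Omega\in\mathcal S(1)}\|\Omega-\Omega_0\|_2^2+\rho^4.$$

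For $p\asymp n^{3/2}$, the excess is therefore at least of order $n^{-1/2}$, although the oracle has one edge and its risk tends to zero. The construction adapts the hidden common neighbours used by Ren et al. (2015) to bound the risk for a single entry.

## 5 Conclusion

In the regime of small oracle risk, the fully specified graphical horseshoe satisfies a sharp Kullback–Leibler oracle inequality. This holds for the posterior mean at every $\alpha<1$, and for the posterior at every $\alpha<1/2$. It fails for the posterior when $1/2<\alpha\le1$, and for all estimators in Frobenius norm.

We do not settle the boundary cases, namely $\alpha=1/2$ for the posterior and $\alpha=1$ for its mean. Our control of the noise also uses that the data are Gaussian. Lemma 1 below involves no likelihood, and may be useful for other convex losses.

## Appendix A Proofs

Write $s=s(\Omega_*)$, $r=r_n(\Omega_*)$ and $\varepsilon=K(\Omega_*)+r$. Note that $1\le\log M\le n\varepsilon$. For symmetric $A$ put $|A|=\|\Sigma_0^{1/2}A\Sigma_0^{1/2}\|_2$, so that $|A|\le\|A\|_{\rm op}\|\Sigma_0\|_2$. With $S=Y^\top Y/n$, let

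$$K_n(\Omega)=\frac1n\log\frac{L(Y|\Omega_0)}{L(Y|\Omega)}=\tfrac12\{\operatorname{tr}(S(\Omega-\Omega_0))-\log\det(\Sigma_0\Omega)\}.$$

Since $d-1-\log d\ge\frac14\min\{(d-1)^2,1\}$ for $d>0$,

$$K(\Omega)\ge\tfrac18\min\{|\Omega-\Omega_0|^2,1\}.\tag{1}$$

### A.1 Proof of Theorem 1

The following property of the prior is proved at the end of this subsection. The case $t=1$ is an ordinary prior mass bound. Sharpness comes from $t<1$.

**Lemma 1 (Contraction of the horseshoe).** *Let $t,\delta\in(0,1]$ and $B\ge1$. Let $\theta_*\in[-B,B]^N$ have at most $s$ nonzero coordinates. There is a pair of random vectors $(\theta,\theta')$ with $\theta\sim\Pi_{HS}$ such that*

$$\|\theta'-(1-t)\theta-t\theta_*\|_\infty\le\delta\quad\text{a.s.},\qquad{\rm Law}(\theta')\le(2NB/\delta)^{C(s+1)}\,\Pi_{HS},$$

*where $C$ is absolute.*

Put $\eta=M^{-2}$ and $\Omega_\circ=(1-\eta)\Omega_*+\eta I$. Let $\mathcal B$ consist of the matrices $\Omega_\circ+E$, where $E$ is symmetric with zero diagonal and $\|E\|_\infty\le\eta/p$. Every $\Omega'\in\mathcal B$ satisfies

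$$(1-\eta)\Omega_*\preceq\Omega'\preceq(1-\eta)\Omega_*+2\eta I.\tag{2}$$

Hence $\mathcal B\subset\mathcal C$. As $\|\Omega_*\|_{\rm op}\le p$, we also get $|\Omega'-\Omega_*|\le\eta p\operatorname{tr}\Sigma_0\le1/n$. Moreover, (2) gives

$$K_n(\Omega')\le K_n(\Omega_*)+\xi,\qquad\xi=\eta(p+\operatorname{tr}S).\tag{3}$$

Here $\mathbb E\xi\le1/n$, and the chi-square moment generating function gives $\mathbb Ee^{n\xi}\le e^{2\eta M}\le2$.

Let $\mathcal M$ be a convex Borel set with $\mathcal B\subset\mathcal M\subset\mathcal C$. Suppose that $a\Omega_0\preceq\Omega\preceq b\Omega_0$ on $\mathcal M$, where $b\ge1$. Write $\langle\cdot\rangle$ for the average under $\Pi_{n,\alpha}$ conditioned on $\mathcal M$.

**Lemma 2.** *For $t\in(0,1)$ put $\kappa=(1-t)^2/(4b^2)$ and $D=C(s+1)\log(M/t)$. For all data,*

$$\Big\langle\exp\big(t\alpha n\,[K_n(\Omega)-K_n(\Omega_*)+\kappa|\Omega-\Omega_*|^2-\xi]\big)\Big\rangle\le e^{D}.$$

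*Proof.* Apply Lemma 1 to the off-diagonal part of $\Omega_\circ$, with $B=1$ and $\delta=t\eta/p$. This gives $\Omega\sim\Pi_{HS}$ and $\Omega_t=(1-t)\Omega+t\Omega'$, where $\Omega'\in\mathcal B$ is random and ${\rm Law}(\Omega_t)\le e^{D-1}\Pi_{HS}$.

On $\mathcal M$, the second derivative of $K_n$ in direction $A$ is $\frac12\operatorname{tr}(\Omega^{-1}A\Omega^{-1}A)\ge|A|^2/(2b^2)$. So if $\Omega\in\mathcal M$, then $\Omega_t\in\mathcal M$ and

$$K_n(\Omega_t)\le(1-t)K_n(\Omega)+tK_n(\Omega')-\frac{t(1-t)}{4b^2}|\Omega-\Omega'|^2.$$

Now use (3), the bound $|\Omega'-\Omega_*|\le b/n$, and

$$|\Omega-\Omega'|^2\ge(1-t)|\Omega-\Omega_*|^2-t^{-1}|\Omega'-\Omega_*|^2.$$

With $T(\Omega)$ denoting the square bracket in the lemma, we obtain $K_n(\Omega_t)\le K_n(\Omega)-tT(\Omega)+n^{-2}$. Integrating over the coupling yields

$$\int_{\mathcal M}e^{-\alpha nK_n+t\alpha nT}\,{\rm d}\Pi_{HS}\le e\int_{\mathcal M}e^{-\alpha nK_n}\,{\rm d}\,{\rm Law}(\Omega_t)\le e^D\int_{\mathcal M}e^{-\alpha nK_n}\,{\rm d}\Pi_{HS}.\qquad\square$$

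We next control the noise. The vector $X=(X_1,\dots,X_n)$ with $X_i=\Sigma_0^{-1/2}Y_i$ is standard Gaussian in $\mathbb R^{np}$. Put $\Delta_\Omega=\Sigma_0^{1/2}(\Omega-\Omega_*)\Sigma_0^{1/2}$ and

$$H_\Omega=n\{K(\Omega)-K(\Omega_*)\}-n\{K_n(\Omega)-K_n(\Omega_*)\}=\frac12\sum_{i=1}^n\big(\operatorname{tr}\Delta_\Omega-X_i^\top\Delta_\Omega X_i\big).$$

Derivatives below are taken in $X$, so $\nabla H_\Omega=-(\Delta_\Omega X_i)_{i\le n}$. The conditioned posterior is $e^{\alpha H_\Omega}\mu({\rm d}\Omega)/Z_\alpha$, where $\mu=\mathbf 1_{\mathcal M}e^{-\alpha nK}\Pi_{HS}$ is not random and $Z_\beta=\int e^{\beta H_\Omega}\mu({\rm d}\Omega)$.

We use three facts. First, Gaussian integration by parts gives

$$\mathbb E[H_\Omega\varphi]=\tfrac12\,\mathbb E[\nabla H_\Omega\cdot\nabla\varphi]\tag{4}$$

for smooth $\varphi$ that, together with its gradient, is $O(e^{\|X\|_2^2/3})$. Second, a covariance matrix is positive semidefinite, so

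$$\nabla^2\log Z_\beta\succeq-\beta\,I_n\otimes\int\Delta_\Omega\,\frac{e^{\beta H_\Omega}}{Z_\beta}\,\mu({\rm d}\Omega).\tag{5}$$

Third, by Brascamp and Lieb (1976, Theorem 4.1), a density $e^{-U}$ with $\nabla^2U\succeq mI$ and $m>0$ has covariance at most $I/m$. If $U$ is also even, then under this density

$$\mathbb E\sum_{i=1}^n\|AX_i\|_2^2\le n\|A\|_2^2/m\quad\text{for every fixed matrix }A.\tag{6}$$

**Lemma 3.** *Suppose $2\alpha(b-a)<1$. Put $\gamma=\alpha b^2/\{1-2\alpha(b-a)\}$ and $V=\langle|\Omega-\langle\Omega\rangle|^2\rangle$. Then, for $t\in(0,1)$,*

$$\mathbb E\langle K\rangle+\frac{(1-t)^2-2\gamma}{4b^2}\,\mathbb EV\le K(\Omega_*)+\frac{D+1}{t\alpha n}.$$

*Proof.* Given $X$, draw $\Omega_1,\Omega_2$ independently from the conditioned posterior. Apply (4) to $\varphi=e^{\alpha H_\Omega}/Z_\alpha$, which is $O(e^{\alpha(b-a)\|X\|_2^2/2})$, and integrate against $\mu$. This gives

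$$\mathbb E\langle H\rangle=\frac\alpha2\,\mathbb E\big[\langle\|\nabla H\|_2^2\rangle-\|\langle\nabla H\rangle\|_2^2\big]=\frac\alpha4\,\mathbb E\|\nabla H_{\Omega_1}-\nabla H_{\Omega_2}\|_2^2.$$

Given $(\Omega_1,\Omega_2)$, the density of $X$ is proportional to $e^{-U}$, where

$$U=\tfrac12\|X\|_2^2-\alpha H_{\Omega_1}-\alpha H_{\Omega_2}+2\log Z_\alpha.$$

This function is even, and by (5)

$$\nabla^2U\succeq I_n\otimes\{I+\alpha(\Delta_{\Omega_1}+\Delta_{\Omega_2}-2\langle\Delta\rangle)\}\succeq\{1-2\alpha(b-a)\}I.$$

Since $\mathbb E|\Omega_1-\Omega_2|^2=2\mathbb EV$, inequality (6) yields $\mathbb E\langle H\rangle\le n\gamma\,\mathbb EV/(2b^2)$.

On the other hand, Lemma 2, Jensen's inequality and $\langle|\Omega-\Omega_*|^2\rangle\ge V$ give

$$\langle K\rangle-K(\Omega_*)+\kappa V\le\frac{\langle H\rangle}{n}+\xi+\frac{D}{t\alpha n}.$$

Take expectations. $\square$

The next lemma lets us take $a$ and $b$ close to one.

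**Lemma 4.** *Let $\alpha,u\in(0,1)$ and $\mathcal U=\{\Omega\in\mathcal C:|\Omega-\Omega_0|\le u\}$. There are $c,c'>0$, depending only on $\alpha$ and $u$, such that $\varepsilon\le c$ implies $\mathcal B\cup\{\Omega_*\}\subset\mathcal U$ and*

$$\mathbb E\int_{\mathcal U^c}(1+K)\,{\rm d}\Pi_{n,\alpha}\le e^{-c'n}.$$

*Proof.* By (1), $|\Omega_*-\Omega_0|^2\le8\varepsilon$. Together with $1/n\le\varepsilon$, this proves the inclusion. If $d_1,\dots,d_p$ are the eigenvalues of $\Sigma_0\Omega$, then

$$\mathbb Ee^{\beta nK_n(\Omega)}=\prod_i\big\{d_i^{\beta}\,(1-\beta(d_i-1))\big\}^{-n/2}\tag{7}$$

whenever all the braces are positive. With $\beta=1$ this gives $\mathbb Ee^{nK_n(\Omega_*)}\le e^{8n\varepsilon}$.

Let $J=\int_{\mathcal C}e^{-\alpha nK_n}{\rm d}\Pi_{HS}$, and let $J'$ be the same integral over $\mathcal C\setminus\mathcal U$. Lemma 1 with $t=1$ gives $\Pi_{HS}(\mathcal B)\ge e^{-Cn\varepsilon}$. By (3), Cauchy–Schwarz and Jensen,

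$$\mathbb EJ^{-1/2}\le\Pi_{HS}(\mathcal B)^{-1/2}\big(\mathbb Ee^{nK_n(\Omega_*)}\,\mathbb Ee^{n\xi}\big)^{\alpha/2}\le e^{Cn\varepsilon}.$$

The function $\log(1+\alpha(d-1))-\alpha\log d$ is at least a positive multiple of $\min\{(d-1)^2,1\}$. So (7) with $\beta=-\alpha$ gives $\mathbb EJ'\le e^{-4c_1n}$ for some $c_1=c_1(\alpha,u)>0$. Since $J'\le J$,

$$\mathbb E\,\Pi_{n,\alpha}(\mathcal U^c)\le\mathbb E(J'/J)^{1/4}\le(\mathbb EJ')^{1/4}(\mathbb EJ^{-1/2})^{1/2}\le e^{-c_1n+Cn\varepsilon}.$$

It remains to bound a second moment. By Jensen, $\mathbb E\int e^{\alpha nK_n/2}{\rm d}\Pi_{n,\alpha}\le\mathbb EJ^{-1/2}$. Hence $\mathbb E\,\Pi_{n,\alpha}(K_n>y)\le e^{Cn\varepsilon-\alpha ny/2}$, and so $\mathbb E\int(K_n)_+^2\,{\rm d}\Pi_{n,\alpha}\le C_\alpha$.

With $W=n^{-1}\sum_iX_iX_i^\top$ we have $K-K_n\le\|W-I\|_2\,|\Omega-\Omega_0|$. On $\mathcal C$, $|\Omega-\Omega_0|\le p\operatorname{tr}\Sigma_0+\sqrt p\le M^2$. Also $\mathbb E\|W-I\|_2^2=p(p+1)/n\le M^2$. Thus

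$$\mathbb E\int(1+K)^2\,{\rm d}\Pi_{n,\alpha}\le C_\alpha M^6\le C_\alpha e^{6n\varepsilon}.$$

Cauchy–Schwarz proves the lemma for small $c$. $\square$

**Proof of Theorem 1.** Take $\mathcal M=\mathcal U$, $a=1-u$ and $b=1+u$. Then $\gamma=\alpha(1+u)^2/(1-4\alpha u)$, which tends to $\alpha$ as $u\to0$. As $K$ is convex and nonnegative,

$$K(\hat\Omega)\le K(\langle\Omega\rangle)+\int_{\mathcal U^c}K\,{\rm d}\Pi_{n,\alpha},\qquad\int K\,{\rm d}\Pi_{n,\alpha}\le\langle K\rangle+\int_{\mathcal U^c}K\,{\rm d}\Pi_{n,\alpha}.$$

By Lemma 4, the integral over $\mathcal U^c$ has expectation at most $C_\alpha/n$ once $u=u(\alpha)$ is fixed.

If $\alpha<1/2$, choose $u$ so that $\gamma<1/2$, and set $t=1/2-\gamma$. Then $(1-t)^2\ge2\gamma$, and Lemma 3 gives the second claim.

For any $\alpha<1$, choose $u$ so that $\gamma<1$, and set $t=1-\gamma$. The functions $K$ and $K_n$ have the same Hessian, so $K(\langle\Omega\rangle)\le\langle K\rangle-V/(4b^2)$. Since $1+(1-t)^2-2\gamma=(1-\gamma)^2\ge0$, Lemma 3 gives the first claim. $\square$

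**Proof of Lemma 1.** Given $\tau$, the coordinates of $\theta$ are independent with density

$$f_\tau(x)=k_0\int_0^\infty\frac{\tau e^{-x^2v/2}}{1+\tau^2v}\,{\rm d}v,\qquad k_0=(2\pi^3)^{-1/2}.$$

Call this law $F_\tau$, and let $F_0$ be the point mass at zero. We need three properties.

(i) As $|x|$ grows, $f_\tau(x)$ decreases and $x^2f_\tau(x)$ increases to $2k_0\tau$. This follows by substituting $w=x^2v$. In particular, $F_\tau(|x|>y)\le\tau/y$.

(ii) If $0<\sigma\le\tau\le|x|/3$, then $f_\sigma(x)\le f_\tau(x)$. Indeed, $(1-z)/(1+z)^2\ge1-3z$ for $z\ge0$, so $\partial_\tau f_\tau(x)\ge2k_0x^{-2}(1-6\tau^2/x^2)$.

(iii) $f_1(x)\asymp\log(1+x^{-2})$, by Carvalho, Polson and Scott (2010, Theorem 1). Hence $F_\tau([-y,y])\le Cyf_\tau(y)$ for $y\le\tau$, and $f_\tau(y)\ge c\tau/y^2$ for $y\ge\tau$.

*Construction.* Put $\tau_0=\delta/(12N)$, $\sigma=(1-t)\tau$ and $x_j=(1-t)\theta_j$. Given $\sigma$, the $x_j$ are independent with law $F_\sigma$. If $\sigma>\tau_0$, set $\tau'=\sigma$. Otherwise draw $\tau'$ uniformly from $[\tau_0,2\tau_0]$. Define $\theta'$ as follows, using independent randomization in each coordinate.

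- If $\theta_{*j}\ne0$, set $\theta'_j=x_j+t\theta_{*j}+U_j$, with $U_j$ uniform on $[-\delta,\delta]$.
- If $\theta_{*j}=0$, $\sigma\le\tau_0$ and $|x_j|\le\delta/2$, draw $\theta'_j$ from $F_{\tau'}$ conditioned on $[-\delta/2,\delta/2]$.
- Otherwise set $\theta'_j=x_j$.

The displacement bound holds by construction. Given $(\sigma,\tau')$, the $\theta_j'$ are independent. We compare their densities with $f_{\tau'}$.

*Zero coordinates.* If $\sigma>\tau_0$, the density is exactly $f_{\tau'}$. Otherwise it is at most $f_{\tau'}$ outside $[-\delta/2,\delta/2]$ by (ii), and at most $f_{\tau'}/\{1-1/(3N)\}$ inside by (i). Together these coordinates contribute a factor of at most $3/2$.

*Nonzero coordinates.* At a point $z$ with $|z|>4B$, the density is at most $f_\sigma(z/2)\le4f_\sigma(z)\le4f_{\tau'}(z)$, and it is zero if $\sigma=0$. For $|z|\le4B$ it is at most $F_\sigma([-6B,6B])/(2\delta)$, while $f_{\tau'}(z)\ge f_{\tau'}(6B)$. If $\tau'\ge6B$, then $\tau'=\sigma$ and the first bound in (iii) applies. If $\tau'<6B$, the second gives $f_{\tau'}(6B)\ge c\tau_0/B^2$. In every case the density is at most $CB^2(\delta\tau_0)^{-1}f_{\tau'}(z)$.

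*Global scale.* Let $g$ be the standard half-Cauchy density. For $t<1$ and $\sigma>\tau_0$, the ratio of the density of $\sigma$ to $g$ is

$$\frac{(1-t)(1+\sigma^2)}{(1-t)^2+\sigma^2}\le\frac1{2\sigma}+1\le\frac1{\tau_0}.$$

The uniform component has density at most $\pi g/\tau_0$. So $\tau'$ has density at most $5g/\tau_0$.

Multiplying the three bounds and integrating over $\tau'$ proves the lemma. $\square$

### A.2 Proof of Theorem 2

We need an exponential version of the noise bound that keeps its leading constant.

**Lemma 5.** *Let $\mathcal A\subset\mathcal C$ have positive prior mass, and suppose $|\Omega-\Omega_*|\le R<1/4$ on $\mathcal A$. Let $\langle\cdot\rangle_{\mathcal A}$ denote the posterior average conditioned on $\mathcal A$. For $0<h\le1-\alpha$,*

$$\mathbb E\langle e^{h^2H}\rangle_{\mathcal A}\le\exp\Big\{h^2\,\frac{(\alpha+2h)\,nR^2}{2(1-4R)}\Big\}.$$

*Proof.* Define $\mu$ and $Z_\beta$ with $\mathcal A$ in place of $\mathcal M$. For $\alpha\le\beta\le\alpha+h$ let $\Psi(\beta)=\mathbb E(Z_\beta/Z_\alpha)^h$. Then $\Psi(\alpha)=1$, and $\mathbb E\langle e^{h^2H}\rangle_{\mathcal A}\le\Psi(\alpha+h)$ by Jensen. Also

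$$\Psi'(\beta)=h\int\mathbb E[H_\Omega\varphi_\Omega]\,\mu({\rm d}\Omega),\qquad\varphi_\Omega=e^{\beta H_\Omega}Z_\beta^{h-1}Z_\alpha^{-h}.$$

The uniform bound $\varphi_\Omega=O(e^{R\|X\|_2^2})$ justifies the differentiation and the use of (4).

Let $Q$ be the following law. The vector $X$ has density $(Z_\beta/Z_\alpha)^h/\Psi(\beta)$ relative to the standard Gaussian. Given $X$, the matrices $\Omega_1$ and $\Omega_2$ are independent, with laws $e^{\beta H}\mu/Z_\beta$ and $e^{\alpha H}\mu/Z_\alpha$. Write $H_j=H_{\Omega_j}$. By (4),

$$\frac{\Psi'(\beta)}{\Psi(\beta)}=\frac h2\,\mathbb E_Q\Big[\beta\|\nabla H_1\|_2^2-(1-h)\beta\,\big\|\mathbb E_Q[\nabla H_1\mid X]\big\|_2^2-h\alpha\,\nabla H_1\cdot\nabla H_2\Big].$$

Under $Q$, given $(\Omega_1,\Omega_2)$, the density of $X$ is proportional to $e^{-U}$ with

$$U=\tfrac12\|X\|_2^2-\beta H_1-\alpha H_2+(1-h)\log Z_\beta+(1+h)\log Z_\alpha.$$

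This function is even, and $\nabla^2U\succeq(1-4R)I$ by (5). So (6) gives $\mathbb E_Q\|\nabla H_j\|_2^2\le nR^2/(1-4R)$ for $j=1,2$. Dropping the middle term and using Cauchy–Schwarz,

$$(\log\Psi)'(\beta)\le\frac{h(\beta+h\alpha)\,nR^2}{2(1-4R)}.$$

Since $\beta+h\alpha\le\alpha+2h$, integration over $\beta$ completes the proof. $\square$

**Proof of Theorem 2.** As $\alpha<1/2$, we can choose small $h,t,u>0$, depending only on $\alpha$, such that

$$0<\frac{\alpha+2h}{2(1-12u)}\le\kappa=\frac{(1-t)^2}{4(1+u)^2}.$$

Take $\mathcal M=\mathcal U$ and $b=1+u$. Split $\mathcal U$ into the shells

$$\mathcal A_j=\{\Omega\in\mathcal U:\ j-1\le n|\Omega-\Omega_*|^2<j\}.$$

For small $c_\alpha$, a nonempty shell has $j/n\le4u^2+1/n\le9u^2$, so there are at most $n$ of them. Lemma 5 with $R^2=j/n$, applied to the shells of positive prior mass, gives

$$\mathbb E\big\langle e^{h^2(H-\kappa n|\Omega-\Omega_*|^2)}\big\rangle\le\sum_je^{-h^2\kappa(j-1)}e^{h^2\kappa j}\le2n.$$

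With $T$ as in the proof of Lemma 2,

$$n\{K(\Omega)-K(\Omega_*)\}=nT(\Omega)+\big(H_\Omega-\kappa n|\Omega-\Omega_*|^2\big)+n\xi.$$

We have an exponential moment bound for each of the three terms. For $\lambda=\min(t\alpha,h^2)/3$, Hölder's inequality therefore gives $\mathbb E\langle e^{\lambda n(K-K(\Omega_*))}\rangle\le4ne^D$. Putting $\phi=\mathbf 1_{\mathcal U}\,(K-K(\Omega_*))$, we obtain

$$\mathbb E\int e^{\lambda n\phi}\,{\rm d}\Pi_{n,\alpha}\le1+4ne^D\le e^{C_\alpha nr}.\tag{8}$$

Markov's inequality and Lemma 4 give the first claim. For the second, write

$$\int K\,{\rm d}\Pi_{n,\alpha}\le K(\Omega_*)+\int\phi\,{\rm d}\Pi_{n,\alpha}+\int_{\mathcal U^c}K\,{\rm d}\Pi_{n,\alpha}.$$

By (8), Jensen and Markov, the middle term exceeds $(C_\alpha r+x/n)/\lambda$ with probability at most $e^{-x}$. By Lemma 4, the last term exceeds $1/n$ with probability at most $ne^{-c'n}$. This is at most $e^{-c_\alpha n}$ for small $c_\alpha$, because $n\ge1/c_\alpha$. $\square$

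### A.3 Proof of Theorem 3

Fix $\Omega_*\in\mathcal C_\Lambda$ and define $\Omega_\circ$ and $\mathcal B$ as before. Take $\mathcal M=\mathcal C_\Lambda$, $a=0$, $b=\Lambda\|\Sigma_0\|_{\rm op}$ and $t=1/4$.

Relations (2) and (3) still hold. Since $\Lambda\ge2$, (2) gives $\mathcal B\subset\mathcal M$ and $|\Omega'-\Omega_*|\le\eta\Lambda\|\Sigma_0\|_2\le b/n$. This last bound was the only use of $b\ge1$ in Lemma 2.

Move the off-diagonal entries by Lemma 1 with $B=\Lambda$. Move the diagonal by $\omega_{ii}\mapsto(1-t)\omega_{ii}+t(\Omega_\circ)_{ii}$, which sends Lebesgue measure to $(1-t)^{-p}$ times itself. The proofs of Lemmas 2 and 3 then apply unchanged, with $D=C\{p+(s+1)\log(\Lambda M)\}$.

The condition on $\alpha$ gives $2\alpha b<1$ and $\gamma\le1/4$. Thus $(1-t)^2\ge2\gamma$, and Lemma 3 gives the result. $\square$

### A.4 Proof of Theorem 4

Take $\Omega_*=I$, and put $\ell=(2\log n/n)^{1/2}$, $y=n^c$ and $m=\lceil y^2\rceil$. The constant $c\in(0,1/2)$ is chosen below. Let $\omega=(\omega_e)$ list the entries of $\Omega$ above the diagonal. On $\mathcal C$ define

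$$G=n\{K(I)-K(\Omega)\}=-n\sum_e(\Sigma_0)_e\,\omega_e+\frac n2\log\det\Omega,$$

$$G_n=G+H_\Omega=-n\sum_eS_e\,\omega_e+\frac n2\log\det\Omega.$$

The posterior is proportional to $e^{\alpha G_n}\Pi_{HS}$, and the event in the theorem is $\mathcal A=\{G\ge-y\}$. In both cases $\|\Sigma_0\|_{\rm op}$ is bounded. Taylor expansion in the eigenvalues gives, uniformly as $\|\omega\|_2\to0$,

$$\log\det\Omega=-(1+o(1))\|\omega\|_2^2,\qquad\log\mathbb Ee^{\alpha H_\Omega}\le(1+o(1))\frac{n\alpha^2}2\|\Sigma_0\|_{\rm op}^2\|\omega\|_2^2.\tag{9}$$

By property (i) in the proof of Lemma 1,

$$q(\tau):=\int\min(nx^2,1)f_\tau(x)\,{\rm d}x\le2\tau\sqrt n.$$

*The denominator.* Fix $\nu>0$ with $\alpha\nu^2>2$. Let $\mathcal E$ be the event that at least $m$ pairs $e$ satisfy $-S_e\ge\nu\ell$. We claim that on $\mathcal E$, for large $n$,

$$\int_{\mathcal C}e^{\alpha G_n}\,{\rm d}\Pi_{HS}\ge e^m.\tag{10}$$

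Fix a set $E$ of $m$ such pairs. Restrict $\tau$ to $[\tau_1,2\tau_1]$ with $\tau_1=1/(8N\sqrt n)$. This interval has prior mass at least $n^{-3}$, and $Nq(\tau)\le1/2$ on it. By Markov's inequality and symmetry, with conditional prior probability at least $1/4$,

$$\sum_{e\notin E}\omega_e^2<1/n\qquad\text{and}\qquad\sum_{e\notin E}S_e\omega_e\le0.$$

By property (iii), each $\omega_e$ with $e\in E$ lies in $[\nu\ell,\nu\ell+n^{-1/2}]$ with probability at least $n^{-2-o(1)}$. When all these conditions hold, $\|\omega\|_2^2=(1+o(1))m\nu^2\ell^2\to0$. Hence $\Omega\in\mathcal C$, and $G_n\ge(1-o(1))m\nu^2\log n$ by (9). The logarithm of the integral in (10) is thus at least $m(\alpha\nu^2-2-o(1))\log n-4\log n$, which proves the claim.

By (10) and $m\ge y^2$, it now suffices to show in each case that

$$\mathbb P(\mathcal E^c)\le2e^{-m}\qquad\text{and}\qquad\mathbb E\int_{\mathcal A}e^{\alpha G_n}\,{\rm d}\Pi_{HS}\le e^{Cy}.\tag{11}$$

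*Case (a).* Since $\alpha>1/2$, we have $\alpha\{1+1/(2\alpha)\}^2=1+\alpha+1/(4\alpha)>2$. Choose $0<\nu_0<1/(2\alpha)$ and $0<\zeta<1$ such that $\nu=\nu_0+\zeta$ satisfies $\alpha\nu^2>2$. Then choose $c$ with $2c<1-\zeta^2$.

Let $E_0$ be a matching with $k=\lfloor n/\log^2n\rfloor$ edges. Let $\Omega_0$ have unit diagonal, entries $\vartheta=\nu_0\ell$ on $E_0$, and zeros elsewhere. Then $\|\Omega_0-I\|_2\to0$ and $K(I)\to0$.

The variables $S_e$, $e\in E_0$, are independent. Diagonalizing a $2\times2$ block gives

$$-S_e=\frac12\Big(\frac{W_1}{1-\vartheta}-\frac{W_2}{1+\vartheta}\Big),$$

with $W_1,W_2$ independent $\chi_n^2/n$ variables. If $W_1\ge1+\zeta\ell$ and $W_2\le1-\zeta\ell$, then $-S_e\ge\nu\ell$. By Cramér's moderate deviation theorem, each of these two events has probability $n^{-\zeta^2/2+o(1)}$. The number of edges for which both occur is binomial with mean $n^{1-\zeta^2+o(1)}\ge8m$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le e^{-m}$.

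On $\mathcal A$ we have $K(\Omega)\to0$ uniformly, so $\|\omega\|_2\to0$ by (1). Since $0<2\alpha^2-\alpha\le1$, we also have $\alpha G_n\le y+2\alpha^2G+\alpha H_\Omega$ there. Put $z_e=\sqrt n\,\omega_e$. By (9), for $\Omega\in\mathcal A$,

$$\mathbb Ee^{\alpha G_n}\le e^y\exp\Big\{v\sum_{e\in E_0}z_e-\frac w2\sum_ez_e^2\Big\},\qquad v=\frac{2\alpha^2\sqrt n\,\vartheta}{1-\vartheta^2},\quad w=(1-o(1))\alpha^2\le1.$$

Integrate the second exponential over $\mathbb R^N$ given $\tau$. Use the symmetry of $f_\tau$ and the inequalities

$$\cosh(vz)e^{-wz^2/2}\le1+(1+v^2)e^{v^2/(2w)}\min(z^2,1),\qquad e^{-wz^2/2}\le1-\frac w4\min(z^2,1).$$

The first follows from $\cosh(vz)e^{-wz^2/2}\le e^{v^2/(2w)}$ and $\cosh x-1\le x^2\cosh x$. The integral is therefore at most

$$\exp\Big(q(\tau)\big[k(1+v^2)e^{v^2/(2w)}-(N-k)w/4\big]\Big).$$

The first term in the square bracket is $n^{1+4\alpha^2\nu_0^2+o(1)}=o(n^2)$, and the second is of order $n^2$. So the integral is at most one for every $\tau$. This proves (11).

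*Case (b).* Take $\nu^2=3/\alpha$ and $c=1/5$. With probability at least $1-e^{-n/16}$, the first column of $Y$ has squared norm at least $6n/\alpha$. Given such a column, the $S_{1j}$, $j\ge2$, are independent centred Gaussians with variance at least $6/(\alpha n)$. Each satisfies $-S_{1j}\ge\nu\ell$ with probability at least $n^{-1/2-o(1)}$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2e^{-m}$.

Here $G=\frac n2\log\det\Omega\le0$. Inequality (1), with the identity in place of $\Omega_0$, gives $\|\omega\|_2^2\le4y/n$ on $\mathcal A$. By (9), $\mathbb Ee^{\alpha G_n}\le\mathbb Ee^{\alpha H_\Omega}\le e^{Cy}$ on $\mathcal A$. This proves (11). $\square$

### A.5 Proof of Theorem 5

Put $q=p-2$. Draw $\sigma$ uniformly from $\{\pm1\}$ and, independently, $v$ uniformly from $\{\pm q^{-1/2}\}^q$. Let

$$\Omega_0=\begin{pmatrix}1&\sigma\rho^2&\rho v^\top\\ \sigma\rho^2&1&\sigma\rho v^\top\\ \rho v&\sigma\rho v&I_q\end{pmatrix}.$$

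The Schur complement of $I_q$ is $(1-\rho^2)I_2$, so $\Omega_0\in\mathcal C$. We have $\|\Omega_0-I\|_2^2=4\rho^2+2\rho^4$. Keeping only the edge $(1,2)$ gives a matrix in $\mathcal S(1)$ with loss $4\rho^2$.

The Bayes risk equals $4\rho^2+2\rho^4-\mathbb E\|\mathbb E[\Omega_0-I\mid Y]\|_2^2$. By Jensen's inequality, it is enough to show that

$$2\rho^4\,\mathbb E\big(\mathbb E[\sigma\mid Y]\big)^2+4\rho^2\,\mathbb E\big\|\mathbb E[v\mid Y,\sigma]\big\|_2^2\le\rho^4.\tag{12}$$

The first two columns $y_1,y_2$ of $Y$ are independent $\mathcal N(0,(1-\rho^2)^{-1}I_n)$ vectors, whatever $(\sigma,v)$ is. Put $z=\rho(y_1+\sigma y_2)/\sqrt q$. Then

$$\mathbb E\|z\|_2^2\le3n\rho^2/q,\qquad\mathbb E\|z\|_2^4\le27n^2\rho^4/q^2.$$

Given $(y_1,y_2,\sigma,v)$, the remaining columns are independent, with $y_{j+2}\sim\mathcal N(-\sqrt q\,v_jz,I_n)$. Hence $\sqrt q\,\mathbb E[v_j\mid Y,\sigma]=-\tanh(z^\top y_{j+2})$, and

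$$\mathbb E\big\|\mathbb E[v\mid Y,\sigma]\big\|_2^2\le\mathbb E(z^\top y_3)^2=\mathbb E\big(\|z\|_2^2+\|z\|_2^4\big)\le Cn\rho^2/q.$$

The equal mixture of $\mathcal N(\pm z,I_n)$ has chi-square divergence $\cosh(\|z\|_2^2)-1$ from $\mathcal N(0,I_n)$. Its Kullback–Leibler divergence is therefore at most $\log\cosh(\|z\|_2^2)\le\|z\|_2^4/2$. It follows that the mutual information between $\sigma$ and $Y$ is at most $q\,\mathbb E\|z\|_2^4/2$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\sigma\mid Y]\big)^2\le27n^2\rho^4/q.$$

For large $C_0$, the last two displays imply (12). $\square$

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20.

Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *J. Multivariate Anal.* 136.

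Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Dalalyan, A. S. (2022). Simple proof of the risk bound for denoising by exponential weights for asymmetric noise distributions. arXiv:2212.12950.

Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46.

Dalalyan, A. S. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72.

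Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.* 28.

Liu, Z. (2015). Graphical exponential screening. arXiv:1503.02698.

Luu, T. D., Fadili, J. and Chesneau, C. (2017). Sharp oracle inequalities for low-complexity priors. arXiv:1702.03166.

Mai, T. T. (2024). Concentration of a sparse Bayesian model with Horseshoe prior in estimating high-dimensional precision matrix. arXiv preprint, June 2024.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

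Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2024). Precision matrix estimation under the horseshoe-like prior–penalty dual. *Electron. J. Stat.* 18.

Zhang, R., Yao, Y. and Ghosh, M. (2022). Contraction of a quasi-Bayesian model with shrinkage priors in precision matrix estimation. *J. Statist. Plann. Inference* 221.
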